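\documentclass[english]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,array}

\newcommand{\threesat}{\textsf{3-SAT}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Random Unit Clauses for Upper Bounding the \threesat{} Threshold in Balanced Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Boufkhad and Hugel bounded the \threesat{} threshold in four models of random formulas by applying the first moment method to selected solutions. The threshold of the standard model has since been determined. We improve the bounds in the three other models: from $3.509$ to $3.407$ with almost balanced signs, from $4.623$ to $4.434$ with almost balanced occurrences, and from $3.546$ to $3.472$ with both. The proof uses the interpolation method to replace clauses by random unit clauses. We also show that no other tuning of their selection can match this method. Take any distribution of occurrences with finite mean in which a positive proportion of the variables occur with both signs. Then our bound on the probability of satisfiability has a strictly smaller exponent than the first moment bound of every weighting scheme in their framework.
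\end{abstract}

\section{Introduction}

A random \textsf{3-CNF} formula passes abruptly from satisfiable to unsatisfiable as the ratio $c$ of clauses to variables grows \cite{Friedgut}. Where this happens depends on how the occurrences are shared among the literals. Experiments place the transition a little below $4.3$ in the standard model, and near $3.5$ when all literals occur almost equally often \cite{BDIS}.

For a long time the best upper bounds came from the first moment method, applied to solutions which are extremal among their neighbors \cite{DB,KKKS}. In the standard model this gave $4.506$ \cite{DBM} and then $4.4898$ \cite{Diaz}. Boufkhad and Hugel \cite{BH} set up a general framework for such arguments. It allows any distribution of occurrences, and it weights each variable according to the numbers of true literals in the clauses where it occurs. They obtained $4.500$ in the standard model, and $3.509$, $4.623$ and $3.546$ in three balanced models. They left open how much could be gained from other weights.

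The standard model is now settled. Carenini \cite{Carenini} proved that its threshold converges. Vorobyev \cite{Vor} bounded it by $4.268$, and Achlioptas and Vorobyev \cite{AV1,AV2} showed that it equals the value $4.26678\ldots$ predicted by survey propagation \cite{MPZ}. So no better bound on that threshold is possible, and we claim none. These results concern independent clauses and do not cover the balanced models. There the threshold of regular \textsf{k-SAT} is known for large $k$ \cite{COP}, but for $k=3$ the three bounds of \cite{BH} are the best we know of in the literature.

We lower them to $3.407$, $4.434$ and $3.472$. To do so we compare the formula with a simpler random object. Forget the clauses, and turn each occurrence of a literal into a unit clause with probability $1-x$. A variable with $p$ positive and $q$ negative occurrences escapes contradiction with probability
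\[
x^{p}+x^{q}-x^{p+q}\enskip,
\]
independently of the other variables. Write $x=1-a^2$. We show that, up to a negligible error, putting back one clause in place of three such occurrences multiplies the probability of satisfiability by at most $(1-a^3)^{-2}$. This gives two of our three bounds. For the third we let $x$ vary at random from one occurrence to another.

This is an instance of the interpolation method, which Franz and Leone \cite{FL} and Panchenko and Talagrand \cite{PT} adapted to random formulas from the work of Guerra. Interpolating the least number of violated clauses goes back to \cite{BGT,AMM} and is also the approach of \cite{Vor}. Fractional moments were interpolated by Talagrand \cite{Tal}. The functional we reach is the complexity of survey propagation \cite{MPZ}, and for Poisson occurrences it is the functional of \cite{AV2}. Interpolation with prescribed degrees was developed in \cite{FLT,BGT,Salez,LO}, and from this line of work we take the device of keeping a reserve of unused occurrences. It gave explicit bounds for the 2-colorability of regular hypergraphs in \cite{CKS}. The formulas of \cite{FLT,LO} have prescribed degrees for variables and independent signs, which is close to one of our three models. The other two need prescribed degrees for literals, so we give a complete proof in that setting.

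Besides the three bounds, our main contribution is a comparison of the two methods. Bartha, Sun and Zhang \cite{BSZ} compared an interpolation bound with the plain first moment bound in \textsf{MAX-NAE-SAT}. We compare ours with all the weighting schemes of \cite{BH} at once. As soon as a positive proportion of the variables occur with both signs, the exponent obtained with a single well chosen $x$ is strictly smaller than the first moment exponent of any such scheme, at any ratio $c$.

Section \ref{sec:def} describes the models. Section \ref{sec:results} recalls the bound of \cite{BH}, defines ours and states the results. Section \ref{sec:interp} contains the interpolation and section \ref{sec:compare} the comparison. The numerical evaluations and the passage to legal formulas are in the appendices.

\section{Definitions and Notations}\label{sec:def}

A \emph{model} is a probability distribution $(d_{p,q})_{p,q\ge0}$ with $\sum(p+q)d_{p,q}=3c$, where $0<c<\infty$. For each $n$ we fix $n$ variables, and we give variable $\nu$ a number $p_\nu$ of labelled positive occurrences and a number $q_\nu$ of labelled negative ones. Their total is $3N$ for some integer $N$. We require that $N/n\to c$, and that for each $(p,q)$ the proportion of variables with $(p_\nu,q_\nu)=(p,q)$ tends to $d_{p,q}$. Our statements hold for every such choice.

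A random \emph{configuration} is a uniform bijection from the occurrences to $3N$ ordered bins. Consecutive triples of bins form the $N$ clauses. A configuration is \emph{legal} if no clause contains a variable twice, and a random \emph{legal formula} is a random configuration conditioned on being legal. We put $\Delta=\max_\nu(p_\nu+q_\nu)$.

Let $V$ be the least number of clauses violated by an assignment, so that $V=0$ means satisfiable. We call the model \emph{robustly unsatisfiable} if there is $\delta>0$ such that $\Pr(V\le\delta n)\le e^{-\delta n}$ for all large $n$. Throughout, $0^0=1$ and $0\ln0=0$.

\subsection{Overview of Models}

The four models of \cite{BH} are the following laws of $(p,q)$, where $t=p+q$.
\begin{description}
\item[Standard:] $t$ is Poisson with mean $3c$, and given $t$, $p$ is binomial with parameters $t$ and $\frac12$.
\item[Almost balanced signs:] $t$ is Poisson with mean $3c$, and $\{p,q\}=\{\lfloor t/2\rfloor,\lceil t/2\rceil\}$, both orders being equally likely.
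\item[Almost balanced occurrences:] $t\in\{\lfloor3c\rfloor,\lfloor3c\rfloor+1\}$ has mean $3c$, and given $t$, $p$ is binomial with parameters $t$ and $\frac12$.
\item[Almost balanced signs and occurrences:] $p=q$, and $p\in\{\lfloor3c/2\rfloor,\lfloor3c/2\rfloor+1\}$ has mean $3c/2$.
\end{description}

\subsection{Types and Weights}

The following notions come from \cite{BH}. We need them only for the comparison.

Under a solution, a clause has type $t\in\{1,2,3\}$ if $t$ of its literals are true. The type $\sigma=(i,j,k,l,m,v)$ of a variable records its value $v$, its numbers $i,j,k$ of true occurrences in clauses of types $1,2,3$, and its numbers $l,m$ of false occurrences in clauses of types $1,2$. Let $\mathcal{T}_{p,q}$ be the set of types available to a variable with $p$ positive and $q$ negative occurrences: the pair $(i+j+k,\,l+m)$ must be $(p,q)$ if $v=1$ and $(q,p)$ if $v=0$.

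A variable with $i=0$ is \emph{free}. Flipping it gives another solution, in which its type is $\bar\sigma=(0,l,m,j,k,1-v)$. A \emph{weighting scheme} is a family of numbers $\omega_\sigma\ge0$ such that
\begin{equation}\label{eq:scheme}
\omega_\sigma=1\ \text{ if } i\ge1\enskip,\qquad \omega_\sigma+\omega_{\bar\sigma}\ge1\ \text{ if } i=0\enskip.
\end{equation}
In \cite{BH} the second condition is an equality. The inequality lets us include the count of all solutions. We write
\[
\mu_\sigma=\omega_\sigma\binom{i+j+k}{i,j,k}\binom{l+m}{l,m}\enskip.
\]

\section{Replacement of Clauses}\label{sec:results}

\subsection{Construction of the Bounds}

\subsubsection{The Existing Method.}
Fix a weighting scheme and a finite set $\cL$ of pairs $(p,q)$ with $d_{p,q}>0$, called light. Occurrences of the remaining, heavy, variables are regarded as always true. Put $\tau=\sum_{(p,q)\notin\cL}d_{p,q}$ and $H=\sum_{(p,q)\notin\cL}(p+q)d_{p,q}$. Sums over $\sigma$ run over the union of the $\mathcal{T}_{p,q}$ for $(p,q)\in\cL$.

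A solution is described by nonnegative numbers: the proportions $\pi_\sigma$ of variables of each type, the proportions $\beta_t$ of clauses of each type, and the scaled numbers $H_t$ of heavy occurrences in clauses of type $t$. Put
\begin{gather*}
I=\sum_\sigma i\pi_\sigma+H_1\enskip,\qquad J=\sum_\sigma j\pi_\sigma+H_2\enskip,\qquad K=\sum_\sigma k\pi_\sigma+H_3\enskip,\\
L=\sum_\sigma l\pi_\sigma\enskip,\qquad M=\sum_\sigma m\pi_\sigma\enskip.
\end{gather*}
These numbers form a \emph{feasible point} if $\pi_\sigma=0$ whenever $\omega_\sigma=0$, and
\begin{gather}
\sum_{\sigma\in\mathcal{T}_{p,q}}\pi_\sigma=d_{p,q}\ \text{ for }(p,q)\in\cL\enskip,\qquad H_1+H_2+H_3=H\enskip,\label{eq:con1}\\
\beta_1+\beta_2+\beta_3=1\enskip,\qquad (I,J,K,L,M)=c\,(\beta_1,2\beta_2,3\beta_3,2\beta_1,\beta_2)\enskip.\label{eq:con2}
\end{gather}
Let $F^*$ be the maximum over feasible points of the function $F$ given by
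\begin{align}
\ln F={}&\tau\ln2+H\ln H-\sum_tH_t\ln H_t+\sum_{(p,q)\in\cL}d_{p,q}\ln d_{p,q}+\sum_\sigma\pi_\sigma\ln\frac{\mu_\sigma}{\pi_\sigma}\nonumber\\
&+2c\left(\beta_1\ln\frac{2\beta_1}{3}+\beta_2\ln\frac{2\beta_2}{3}+\beta_3\ln\beta_3\right)\enskip.\label{eq:F}
\end{align}
In \cite[section 4.2]{BH} the expected total weight of the solutions is bounded by a polynomial in $n$ times $(F^*)^n$. The bounds of that paper are ratios at which $F^*<1$ for a suitable scheme.

\subsubsection{Our Method.}
For $0<x\le1$ let $A_{p,q}(x)=x^p+x^q-x^{p+q}$, which lies in $[x^p,1]$. For $0\le a<1$ let
\begin{equation}\label{eq:Lambda}
\Lambda(a)=\sum_{p,q}d_{p,q}\ln A_{p,q}(1-a^2)-2c\ln(1-a^3)\enskip,\qquad \Lambda^*=\inf_{0\le a<1}\Lambda(a)\enskip.
\end{equation}
Here $a^2$ is the probability that an occurrence becomes a unit clause. More generally this probability may be random. A \emph{trial} is a random variable $\eta$ with values in $[0,1)$ whose moments $w_r=\E\,\eta^r$ satisfy
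\[
W=\sum_{r\ge1}\frac{w_r^{3/2}}{r}<\infty\enskip.
\]
Let $X_p$ and $X'_q$ be products of $p$ and $q$ copies of $1-\eta$, all $p+q$ copies being independent. We define
\begin{equation}\label{eq:Gamma}
\Gamma(\eta)=\sum_{p,q}d_{p,q}\,\E\ln\left(X_p+X'_q-X_pX'_q\right)+2cW\ \in[-\infty,\infty)\enskip.
\end{equation}
The constant trial $\eta=a^2$ gives $\Gamma(\eta)=\Lambda(a)$.

\subsection{Summary of Results}

\begin{theorem}\label{thm:general}
In every model, random configurations satisfy the following.
\begin{enumerate}
\item[(i)] $\limsup_{n\to\infty}\frac1n\ln\Pr(V=0)\le\Lambda^*$.
\item[(ii)] If $\Gamma(\eta)<0$ for some trial $\eta$, then the model is robustly unsatisfiable.
\end{enumerate}
Both statements also hold for random legal formulas if $\Delta=o(n/\ln n)$.
\end{theorem}

\begin{theorem}\label{thm:numbers}
The following models are robustly unsatisfiable:
\begin{enumerate}
\item[(a)] almost balanced signs, for every $c\ge3.407$;
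\item[(b)] almost balanced occurrences, for every $c\ge4.434$;
\item[(c)] almost balanced signs and occurrences, and more generally any model with $d_{p,q}=0$ for $p\ne q$, for every $c\ge3.472$.
\end{enumerate}
This holds for configurations, and for legal formulas if $\Delta=o(n/\ln n)$.
\end{theorem}

\begin{table}
\centering
\caption{Upper bounds on the threshold. The first two rows are taken from \cite{BH}.}\label{tab:results}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|c|}
\hline
model & standard & almost balanced & almost balanced & almost balanced signs\\
 & & signs & occurrences & and occurrences\\
\hline
all solutions & $5.040$ & $3.858$ & $5.046$ & $3.783$\\
non uniform selection & $4.500$ & $3.509$ & $4.623$ & $3.546$\\
exact value \cite{AV2} & $4.26678\ldots$ & -- & -- & --\\
\hline
Theorem \ref{thm:numbers} & -- & $\mathbf{3.407}$ & $\mathbf{4.434}$ & $\mathbf{3.472}$\\
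trial $\eta$ & -- & $1-0.855^2$ & $0.4\cdot\mathrm{Bernoulli}(0.47)$ & $0.54^2$\\
\hline
\end{tabular}
\end{table}

Theorem \ref{thm:numbers} follows from Theorem \ref{thm:general} with the trials of table \ref{tab:results}; the evaluations are in appendix \ref{app:numbers}. The next theorem shows that the gain is not peculiar to these models or to the weights chosen in \cite{BH}.

\begin{theorem}\label{thm:compare}
Consider a model in which $d_{p,q}>0$ for some $p,q\ge1$. For every weighting scheme and every finite set $\cL$ of light pairs,
\[
\Lambda^*<\ln F^*\enskip.
\]
\end{theorem}

The hypothesis excludes only models where almost all variables are pure. In terms of ratios we get the following.

\begin{corollary}
Consider models indexed by $c$, each $d_{p,q}$ being continuous in $c$. Suppose that at $c=c_0$ the hypothesis of Theorem \ref{thm:compare} holds and $F^*\le1$ for some weighting scheme and some $\cL$. Then the models are robustly unsatisfiable for all $c$ in a neighborhood of $c_0$.
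\end{corollary}
\begin{proof}
By Theorem \ref{thm:compare}, $\Lambda(a)<0$ at $c_0$ for some $a$. This stays true if the sum in \eqref{eq:Lambda} is cut down to a large enough finite set of pairs. The resulting expression is continuous in $c$, and it is at least $\Lambda(a)$ because $A_{p,q}\le1$. So Theorem \ref{thm:general}(ii) applies near $c_0$.\qed
\end{proof}

\section{The Interpolation Method}\label{sec:interp}

In this section we prove Theorem \ref{thm:general}. Fix a trial $\eta$ and numbers $\lambda\in(0,1)$ and $\theta\in(0,1]$. Put $\kappa=1-\lambda$ and $y=-\ln\lambda$. We shall bound $\E\lambda^{\theta V}$, using the expansion
\begin{equation}\label{eq:binom}
(1-z)^\theta=1-\sum_{r\ge1}b_rz^r\quad(0\le z\le1)\enskip,\qquad b_r=\frac\theta r\prod_{h=1}^{r-1}\left(1-\frac\theta h\right)\enskip.
\end{equation}
Here $0\le b_r\le\theta/r$ and $\sum_rb_r=1$. Let
\[
D=\sum_{r\ge1}b_rw_r^{3/2}\enskip,\qquad \gamma=-2\ln(1-D)\enskip.
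\]
Then $D\le w_1^{3/2}<1$ and $D\le\theta W$.

\subsection{Partial Formulas}

Draw a configuration, and give each bin an independent copy of $\eta$, called its \emph{strength}. For integers $s,u\ge0$ with $3s+u\le3N$, the \emph{partial formula} $\Phi_{s,u}$ consists of the first $s$ clauses, together with the contents and strengths of the last $u$ bins. These $u$ bins are \emph{marked}. The \emph{reserve} $R$ is the set of the other $3N-3s-u$ occurrences. Given $\Phi_{s,u}$, the reserve fills the remaining bins in uniformly random order.

Given $\Phi_{s,u}$, let $S$ be a random set which contains each marked bin independently, with probability equal to its strength. Each bin of $S$ contributes the unit clause made of its literal. Let $V(S)$ be the least number of violated clauses among the $s$ clauses and these unit clauses, counted with multiplicity. Writing $\E_S$ for the average over $S$ alone, we put
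\[
Z_{s,u}=\E_S\,\lambda^{V(S)}\enskip,\qquad \varphi(s,u)=\ln\E Z_{s,u}^\theta\enskip.
\]
Thus $\varphi(N,0)=\ln\E\lambda^{\theta V}$. We also write $\langle g\rangle=\E_S[g(S)\lambda^{V(S)}]/Z_{s,u}$. The same brackets denote averages over independent samples $S_1,S_2,\ldots$ from this reweighted law.

For $o\in R$, let $f_o(S)=1$ if the literal of $o$ is false in every assignment attaining $V(S)$, and $f_o(S)=0$ otherwise. Add one clause, of any length. If one of its literals is true in some optimal assignment, then $V(S)$ does not change. Otherwise $V(S)$ increases by exactly $1$. Therefore, if the next clause is $(o_1,o_2,o_3)$, and if the next bin to be marked holds $o$ and has strength $\eta$, then
\begin{equation}\label{eq:ratios}
\frac{Z_{s+1,u}}{Z_{s,u}}=1-\kappa\langle f_{o_1}f_{o_2}f_{o_3}\rangle\enskip,\qquad
\frac{Z_{s,u+1}}{Z_{s,u}}=1-\kappa\eta\langle f_o\rangle\enskip.
\end{equation}
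Both ratios lie in $[\lambda,1]$. Since $\theta\le1$, whenever the terms are defined we have
\begin{equation}\label{eq:lip}
-y\le\varphi(s+1,u)-\varphi(s,u)\le0\enskip,\qquad -y\le\varphi(s,u+1)-\varphi(s,u)\le0\enskip.
\end{equation}

\subsection{Exchange of One Clause}

\begin{lemma}\label{lem:step}
If $|R|=3N-3s-u\ge6$, then
\[
\varphi(s+1,u)-\varphi(s,u)\le3\bigl(\varphi(s,u+1)-\varphi(s,u)\bigr)+\gamma+\frac6{|R|}\enskip.
\]
\end{lemma}
\begin{proof}
For a function $g$ of $\Phi_{s,u}$ let $\widetilde{\E}g=\E[gZ_{s,u}^\theta]/\E Z_{s,u}^\theta$. Define
\begin{gather*}
Q_r=\frac1{|R|}\sum_{o\in R}f_o(S_1)\cdots f_o(S_r)\enskip,\\
U=\sum_{r\ge1}b_r\kappa^rw_r\,\widetilde{\E}\langle Q_r\rangle\enskip,\qquad C=\sum_{r\ge1}b_r\kappa^r\,\widetilde{\E}\langle Q_r^3\rangle\enskip.
\end{gather*}
Both $U$ and $C$ lie in $[0,\kappa]$.

Given $\Phi_{s,u}$, the occurrence $o$ in \eqref{eq:ratios} is uniform in $R$ and its strength is independent of it. The average of $\langle f_o\rangle^r$ over $o$ is $\langle Q_r\rangle$. So \eqref{eq:binom} gives
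\begin{equation}\label{eq:unit}
e^{\varphi(s,u+1)-\varphi(s,u)}=1-U\enskip.
\end{equation}
If $o_1,o_2,o_3$ were independent and uniform in $R$, the average of $\langle f_{o_1}f_{o_2}f_{o_3}\rangle^r$ would be $\langle Q_r^3\rangle$. Their true law is this one conditioned on their being distinct, an event of probability at least $1-3/|R|$. Since the first ratio in \eqref{eq:ratios} is nonnegative for every triple, we get
\begin{equation}\label{eq:clause}
e^{\varphi(s+1,u)-\varphi(s,u)}\le\frac{1-C}{1-3/|R|}\le(1-C)\,e^{6/|R|}\enskip.
\end{equation}

H\"older's inequality and $\kappa\le1$ give $U\le C^{1/3}D^{2/3}$. By the inequality of arithmetic and geometric means,
\[
C^{1/3}D^{2/3}+(1-C)^{1/3}(1-D)^{2/3}\le\frac{C+2D}3+\frac{(1-C)+2(1-D)}3=1\enskip.
\]
Hence $(1-C)(1-D)^2\le(1-U)^3$. Take logarithms and use \eqref{eq:unit} and \eqref{eq:clause}.\qed
\end{proof}

\subsection{Exchange of All Clauses}

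Lemma \ref{lem:step} involves three times the effect of one mark, whereas we need the effect of three successive marks. The two nearly agree once we average over the number of marks.

\begin{lemma}\label{lem:sum}
$\varphi(N,0)\le\varphi(0,3N)+\gamma N+(3+7y)\lceil\sqrt N\,\rceil$.
\end{lemma}
\begin{proof}
Let $\ell=\lceil\sqrt N\,\rceil$, $N'=N-\ell$ and $\psi(s,u)=\frac1\ell\sum_{h=0}^{\ell-1}\varphi(s,u+h)$. Fix $0\le s<N'$ and put $u=3(N'-s-1)$. For $0\le h<\ell$ the reserve of $\Phi_{s,u+h}$ has size $3\ell+3-h\ge2\ell+4$. Averaging Lemma \ref{lem:step} over $h$ gives
\[
\psi(s+1,u)-\psi(s,u)\le\frac3\ell\bigl(\varphi(s,u+\ell)-\varphi(s,u)\bigr)+\gamma+\frac3\ell\enskip.
\]
By \eqref{eq:lip}, $\varphi(s,u+\ell+h)\ge\varphi(s,u+\ell)-hy$ and $\varphi(s,u+h)\le\varphi(s,u)$ for $h=0,1,2$. So
\begin{align*}
\psi(s,u+3)-\psi(s,u)&=\frac1\ell\sum_{h=0}^2\bigl(\varphi(s,u+\ell+h)-\varphi(s,u+h)\bigr)\\
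&\ge\frac3\ell\bigl(\varphi(s,u+\ell)-\varphi(s,u)\bigr)-\frac{3y}\ell\enskip.
\end{align*}
It follows that $\psi(s+1,u)\le\psi(s,u+3)+\gamma+3(1+y)/\ell$. Summing over $s$ and using $N'\le N\le\ell^2$, we obtain
\[
\psi(N',0)\le\psi(0,3N')+\gamma N+3(1+y)\ell\enskip.
\]
Finally \eqref{eq:lip} gives $\varphi(N,0)\le\varphi(N',0)\le\psi(N',0)+y\ell$ and $\psi(0,3N')\le\varphi(0,3N')\le\varphi(0,3N)+3y\ell$.\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

In $\Phi_{0,3N}$ all occurrences are marked and there are only unit clauses. So $V(S)$ is at least the number of variables which receive unit clauses of both signs. Given the strengths, these events are independent. For a variable with $(p_\nu,q_\nu)=(p,q)$ the event has probability $(1-X_p)(1-X'_q)$, where $X_p$ and $X'_q$ are formed from the strengths of its own occurrences. Put
\[
Y_{p,q}=1-\kappa(1-X_p)(1-X'_q)\in[\lambda,1]\enskip.
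\]
Different variables have independent strengths, so $\varphi(0,3N)\le\sum_\nu\ln\E Y_{p_\nu,q_\nu}^\theta$. No term of this sum is positive. We may therefore keep only the variables whose pair lies in a fixed finite set $\cF$, and Lemma \ref{lem:sum} gives
\begin{equation}\label{eq:master}
\limsup_{n\to\infty}\frac1n\ln\E\lambda^{\theta V}\le\Psi\enskip,\qquad\text{where }\ \Psi=\sum_{(p,q)\in\cF}d_{p,q}\ln\E Y_{p,q}^\theta-2c\ln(1-D)\enskip.
\end{equation}

For (i), take $\theta=1$ and $\eta=a^2$, so that $D=a^3$. We have $\Pr(V=0)\le\E\lambda^V$. Let $\lambda\to0$ and then let $\cF$ exhaust all pairs. Then $\Psi$ tends to $\Lambda(a)$.

For (ii), by monotone convergence we can fix $\cF$ and $\lambda$ such that
\[
g=\sum_{(p,q)\in\cF}d_{p,q}\,\E\ln Y_{p,q}+2cW<0\enskip.
\]
Since $Y_{p,q}\in[\lambda,1]$ and $D\le\theta W$, we have $\Psi\le\theta g+O(\theta^2)$ as $\theta\to0$. Fix $\theta$ with $\Psi<0$, and $\delta>0$ with $\delta(1+\theta y)<-\Psi$. By Markov's inequality and \eqref{eq:master}, for large $n$,
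\[
\Pr(V\le\delta n)\le e^{\theta y\delta n}\,\E\lambda^{\theta V}\le e^{-\delta n}\enskip.
\]

If $\Delta=o(n/\ln n)$, a configuration is legal with probability $e^{-o(n)}$, by appendix \ref{app:legal}. Conditioning on this event preserves (i), and preserves (ii) with $\delta/2$ in place of $\delta$.\qed

\section{Comparison with All Weighting Schemes}\label{sec:compare}

In this section we prove Theorem \ref{thm:compare}. Since $F^*$ is a maximum, it is enough to exhibit one good feasible point. We look for it in a family built so that the weights cancel out.

Lowering the weights cannot increase $F^*$. After dividing $\omega_\sigma$ and $\omega_{\bar\sigma}$ by their sum, we may thus assume that $\omega_\sigma+\omega_{\bar\sigma}=1$ for every free type.

\subsection{Elimination of the Weights}

Let $z_0,z_1,z_2\ge0$ have sum $1$, with $z_0<1$, and put $x=1-z_0=z_1+z_2$. Give an occurrence the factor $z_h$ when exactly $h$ of the two \emph{other} literals of its clause are true. A type $\sigma$ then receives the monomial
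\[
z^\sigma=z_0^{\,i}\,z_1^{\,j+l}\,z_2^{\,k+m}\enskip.
\]
We claim that, whatever the weights,
\begin{equation}\label{eq:norm}
\sum_{\sigma\in\mathcal{T}_{p,q}}\mu_\sigma z^\sigma=A_{p,q}(x)\enskip.
\end{equation}
By the multinomial theorem, the types with $i\ge1$ contribute $(1-x^p)x^q$ for $v=1$ and $(1-x^q)x^p$ for $v=0$. The free types come in pairs $\{\sigma,\bar\sigma\}$. The two members of a pair have the same monomial and the same product of multinomial coefficients, and their weights add up to $1$. So the free types contribute $x^{p+q}$ in all. The three contributions add up to $A_{p,q}(x)$.

Consequently \eqref{eq:con1} is satisfied by
\begin{equation}\label{eq:point}
\pi_\sigma=d_{p,q}\,\frac{\mu_\sigma z^\sigma}{A_{p,q}(x)}\quad(\sigma\in\mathcal{T}_{p,q})\enskip,\qquad H_t=Hz_{t-1}\enskip.
\end{equation}
In particular $I+J+K+L+M=3c$.

\subsection{Existence of a Feasible Point}

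\begin{lemma}\label{lem:feasible}
There is a choice of $(z_0,z_1,z_2)$ for which \eqref{eq:point} satisfies $L=2I$ and $J=2M$.
\end{lemma}
\begin{proof}
We use the Poincar\'e--Miranda theorem \cite{Kulpa}. It says that two continuous real functions on a closed rectangle have a common zero if the first is $\ge0$ on the left side and $\le0$ on the right side, and the second is $\ge0$ on the bottom side and $\le0$ on the top side.

Write $z_1=(1-z_0)\zeta$ and $z_2=(1-z_0)(1-\zeta)$. The totals $I,J,K,L,M$ are continuous in $(z_0,\zeta)\in[0,1)\times[0,1]$. Only types of weight $1$ contribute to $I$, so
\[
I=z_0\left(H+\sum_{(p,q)\in\cL}d_{p,q}\,\frac{px^q+qx^p}{A_{p,q}(x)}\right)\enskip,
\]
which does not depend on $\zeta$. As $z_0\to1$ the fraction tends to $\max(p,q)$, so $I$ has a limit which is at least $3c/2$. Fix $z^*\in(0,1)$ such that $I>c$ at $z_0=z^*$, and consider the rectangle $[0,z^*]\times[0,1]$.

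At $z_0=0$ we have $I=0$, so $L-2I\ge0$. At $z_0=z^*$ we have $L-2I\le3c-3I<0$. At $\zeta=0$ we have $J=0$, so $2M-J\ge0$. At $\zeta=1$ we have $M=0$, so $2M-J\le0$. Hence $L-2I$ and $2M-J$ have a common zero.\qed
\end{proof}

Fix such a choice and put $\beta_1=I/c$, $\beta_2=M/c$ and $\beta_3=K/(3c)$. Since $3I+3M+K=3c$, the constraints \eqref{eq:con2} hold and the point is feasible.

\subsection{Value of $\ln F$ at This Point}

Substituting \eqref{eq:point} turns the first line of \eqref{eq:F} into
\[
\tau\ln2+\sum_{(p,q)\in\cL}d_{p,q}\ln A_{p,q}(x)-I\ln z_0-(J+L)\ln z_1-(K+M)\ln z_2\enskip.
\]
If some $z_h$ vanishes, so does the coefficient of $\ln z_h$. Put $a=\sqrt{z_0}$, $b=\sqrt{z_2}$ and
\[
\alpha_1=\tfrac32az_1\enskip,\qquad\alpha_2=\tfrac32bz_1\enskip,\qquad\alpha_3=b^3\enskip.
\]
Then $\beta_t>0$ implies $\alpha_t>0$. We have $I=c\beta_1$, $J+L=2c(\beta_1+\beta_2)$ and $K+M=c(\beta_2+3\beta_3)$, whence
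\begin{equation}\label{eq:value}
\ln F=\tau\ln2+\sum_{(p,q)\in\cL}d_{p,q}\ln A_{p,q}(x)+2c\sum_{t=1}^3\beta_t\ln\frac{\beta_t}{\alpha_t}\enskip.
\end{equation}
By Jensen's inequality the last sum is at least $-\ln(\alpha_1+\alpha_2+\alpha_3)$, with equality only if $\beta$ is proportional to $\alpha$. Since $z_1=1-a^2-b^2$,
\[
\alpha_1+\alpha_2+\alpha_3+a^3=\frac{3(a+b)-(a+b)^3}2=1-\frac{(a+b-1)^2(a+b+2)}2\enskip.
\]
So $\alpha_1+\alpha_2+\alpha_3\le1-a^3$, with equality only if $a+b=1$. Finally $x=1-a^2$, and $\ln A_{p,q}(x)\le0$ for the heavy pairs. Hence
\begin{equation}\label{eq:chain}
\ln F^*\ge\ln F\ge\tau\ln2+\Lambda(a)\ge\Lambda^*\enskip.
\end{equation}

\subsection{Inspection of the Case of Equality}

Suppose that $\ln F^*=\Lambda^*$. Then every inequality leading to \eqref{eq:chain} is an equality. Thus $\tau=0$, so $d$ is supported on the finite set $\cL$ and $H=0$. Moreover $a$ minimizes $\Lambda$ on $[0,1)$, $b=1-a$, $z_1=2ab$ and $\beta_t=\alpha_t/(1-a^3)$. We count false occurrences in two ways.

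On the side of the clauses, their scaled number is
\begin{equation}\label{eq:false1}
L+M=c(2\beta_1+\beta_2)=\frac{3c\,ab(2a+b)}{1-a^3}=\frac{3c\,ax}{1-a^3}\enskip.
\end{equation}
On the side of the variables, the types with $i\ge1$ contribute
\begin{equation}\label{eq:false2}
\sum_{p,q}d_{p,q}\,\frac{q(1-x^p)x^q+p(1-x^q)x^p}{A_{p,q}(x)}=x\sum_{p,q}d_{p,q}\,\frac{A'_{p,q}(x)}{A_{p,q}(x)}\enskip.
\end{equation}
If $a>0$, then
\[
0=\Lambda'(a)=-2a\sum_{p,q}d_{p,q}\,\frac{A'_{p,q}(x)}{A_{p,q}(x)}+\frac{6ca^2}{1-a^3}\enskip,
\]
so \eqref{eq:false1} and \eqref{eq:false2} are equal. If $a=0$, then $x=1$ and both vanish. In either case the free types carry no false occurrences at all.

Now take $p,q\ge1$ with $d_{p,q}>0$. The free types in $\mathcal{T}_{p,q}$ have total mass $d_{p,q}x^{p+q}/A_{p,q}(x)>0$, and each of them has $l+m\ge\min(p,q)\ge1$. This contradiction proves Theorem \ref{thm:compare}.\qed

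\section{Conclusion}

The last step shows where a selection of solutions loses. It can avoid counting a free variable twice, but it must still give that variable a value, and so make some of its occurrences false. Theorem \ref{thm:compare} covers the schemes \eqref{eq:scheme}. It says nothing about selections which flip several variables at once or which first simplify the formula.

We prove no matching lower bounds, and richer trials should lower our constants a little. Non rigorous cavity computations suggest that the room left is small. Castellana and Zdeborov\'a \cite{CZ} report a complexity of $0.018$ when every literal occurs $5$ times, and $0.008$ when every variable occurs $13$ times with random signs. At these two points our trials give $\Gamma\approx0.0182$ and $\Gamma\approx0.0098$. It remains to be seen whether the sign of $\inf_\eta\Gamma(\eta)$ determines the threshold in the balanced models, as it does in the standard one \cite{AV2}.

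\appendix

\section*{Appendices}

\section{Evaluation of the Bound in the Balanced Models}\label{app:numbers}

We prove Theorem \ref{thm:numbers} by checking that $\Gamma(\eta)<0$ for the trials of table \ref{tab:results}.

\subsection{Almost Balanced Signs}

Let $\xi=0.855$, $x=\xi^2$ and $a=\sqrt{1-\xi^2}$. Put $s=\xi+\xi^{-1}>2$, and let $s_t=2$ for even $t$ and $s_t=s$ for odd $t$. A variable with $t$ occurrences has $A_{p,q}(x)=\xi^t(s_t-\xi^t)$, so
\[
\ln A_{p,q}(x)\le t\ln\xi+\ln s_t-\sum_{j=1}^{6}\frac{\xi^{jt}}{j\,s_t^{\,j}}\enskip.
\]
Since $t$ is Poisson with mean $3c$, the even and odd values of $t$ contribute $\frac12\bigl(e^{-3c(1-z)}\pm e^{-3c(1+z)}\bigr)$ to $\E z^t$, the plus sign going with the even values. As $s>2$, it follows that
\[
\E\ln s_t\le\tfrac12\ln(2s)\enskip,\qquad
\E\,\frac{\xi^{jt}}{j\,s_t^{\,j}}\ge T_j\enskip,\qquad\text{where }\ T_j=\frac{2^{-j}+s^{-j}}{2j}\,e^{-3c(1-\xi^j)}\enskip.
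\]
Hence
\begin{equation}\label{eq:signs}
\Lambda(a)\le3c\ln\xi+\tfrac12\ln(2s)-2c\ln(1-a^3)-\sum_{j=1}^6T_j\enskip.
\end{equation}
We have $\ln\xi=-0.15665381$ and $-\ln(1-a^3)=0.15023930$, both to within $10^{-8}$. At $c=3.407$ the first three terms of \eqref{eq:signs} are less than
\[
-1.601158\enskip,\qquad0.699258\enskip,\qquad1.023731\enskip,
\]
which add up to $0.121831$. The numbers $T_1,\ldots,T_6$, rounded down, are
\[
0.112896,\quad0.007900,\quad0.000885,\quad0.000130,\quad0.000023,\quad0.000004\enskip,
\]
which add up to $0.121838$. So the right side of \eqref{eq:signs} is negative at $c=3.407$.

Each $T_j$ decreases with $c$. For $c\ge3.407$ the derivative of the right side of \eqref{eq:signs} is therefore
\[
3\ln\xi-2\ln(1-a^3)+3\sum_{j=1}^6(1-\xi^j)T_j<-0.169+3\,(0.145\cdot0.113+0.009)<0\enskip.
\]
This proves (a).

\subsection{Almost Balanced Occurrences}

Let $\eta=0.4$ with probability $\rho=0.47$ and $\eta=0$ otherwise, and put $x=0.6$. Then
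\[
W=-\rho^{3/2}\ln\bigl(1-0.4^{3/2}\bigr)=0.093979\ldots<0.09398\enskip.
\]
Among the $t$ occurrences of a variable, the number $h$ with nonzero strength has the binomial law $\mathrm{Bin}(t,\rho)$. Given $h$, the number of positive ones among them has law $\mathrm{Bin}(h,\frac12)$. Define
\[
G_h=-2^{-h}\sum_{p=0}^h\binom hp\ln A_{p,h-p}(x)\enskip,\qquad
B_t=\sum_{h=0}^t\binom th\rho^h(1-\rho)^{t-h}G_h\enskip.
\]
If $3c=t+r$ with $t$ an integer and $0\le r\le1$, then
\begin{equation}\label{eq:occ}
\Gamma(\eta)=-(1-r)B_t-rB_{t+1}+2cW\enskip.
\end{equation}
We have $G_0=G_1=0$, and table \ref{tab:G} lists the other values we need.

\begin{table}
\centering
\caption{Values of $G_h$, rounded down.}\label{tab:G}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$h$&2&3&4&5&6&7&8\\
$G_h$&0.08717&0.22178&0.38575&0.56915&0.76601&0.97249&1.18602\\
\hline
$h$&9&10&11&12&13&14&\\
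$G_h$&1.40479&1.62755&1.85337&2.08158&2.31167&2.54326&\\
\hline
\end{tabular}
\end{table}

They give $B_{13}>0.80471$ and $B_{14}>0.90003$. At $c=4.434$ we have $t=13$ and $r=0.302$, so
\[
\Gamma(\eta)<-0.698\cdot0.80471-0.302\cdot0.90003+8.868\cdot0.09398<-8\cdot10^{-5}\enskip.
\]

It remains to see that \eqref{eq:occ} decreases with $c$ for $3c\ge13$. For $p+q=h$ we have
\[
\frac{A_{p+1,q}(x)+A_{p,q+1}(x)}{2A_{p,q}(x)}=\frac{1+x}2+\frac{1-x}{2\,(x^{-p}+x^{-q}-1)}\le0.8+\frac{0.2}{2x^{-h/2}-1}\enskip.
\]
This is at most $1$ for all $h$, and less than $0.85$ for $h\ge4$. By concavity of the logarithm, $G_{h+1}-G_h\ge0$ for all $h$, and $G_{h+1}-G_h>0.15$ for $h\ge4$. Also $\Pr(\mathrm{Bin}(13,\rho)\ge4)=0.928\ldots$ So for $t\ge13$, with $h$ of law $\mathrm{Bin}(t,\rho)$,
\[
B_{t+1}-B_t=\rho\,\E\,(G_{h+1}-G_h)>0.47\cdot0.15\cdot0.92>0.064>\tfrac23W\enskip.
\]
The function \eqref{eq:occ} is continuous and piecewise affine in $c$, with slopes $2W-3(B_{t+1}-B_t)<0$. This proves (b).

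\subsection{Exactly Balanced Signs}

Suppose that $d_{p,q}=0$ for $p\ne q$, so that $p$ has mean $3c/2$. Let $a=0.54$ and $x=1-a^2=0.7084$. The function
\[
g(p)=\ln A_{p,p}(x)=p\ln x+\ln(2-x^p)
\]
is concave on $[0,\infty)$, because $2-x^p$ is positive and concave. Hence $g(p)\le(6-p)g(5)+(p-5)g(6)$ for every integer $p\ge0$, and
\[
\Lambda(a)\le\left(6-\frac{3c}2\right)g(5)+\left(\frac{3c}2-5\right)g(6)-2c\ln(1-a^3)\enskip.
\]
Here $g(5)=-1.124016\ldots$, $g(6)=-1.440604\ldots$ and $-\ln(1-a^3)=0.171338\ldots$ The right side is affine in $c$ with slope less than $-0.13$. At $c=3.472$ it is less than
\[
-0.792\cdot1.12401-0.208\cdot1.44060+6.944\cdot0.17134<-7\cdot10^{-5}\enskip.
\]
This proves (c).\qed

\section{From Configurations to Legal Formulas}\label{app:legal}

We use a standard switching argument.

\begin{lemma}
If $5\Delta<3N$, a random configuration is legal with probability at least $\frac12(3N)^{-4\Delta}$. In particular this probability is $e^{-o(n)}$ when $\Delta=o(n/\ln n)$.
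\end{lemma}
\begin{proof}
A \emph{conflict} is a pair of bins of one clause which hold the same variable. There are $3N$ pairs of bins inside clauses. With $t_\nu=p_\nu+q_\nu$, the expected number of conflicts is
\[
3N\cdot\frac{\sum_\nu t_\nu(t_\nu-1)}{3N(3N-1)}\le\frac{3N(\Delta-1)}{3N-1}\le\Delta\enskip.
\]
So at least half of the configurations have at most $2\Delta$ conflicts.

Take a bin involved in a conflict, and let $\nu$ be its variable. At most $3\Delta$ bins lie in clauses containing $\nu$. The clause of our bin has at most two distinct variables, and at most $2\Delta$ bins hold one of them. Since $5\Delta<3N$, some bin is of neither kind. Swapping its content with that of our bin removes a conflict and creates none.

Hence at least half of the configurations are within $2\Delta$ swaps of a legal one. At most $(3N)^{4\Delta}$ configurations are within $2\Delta$ swaps of any given one, and the lemma follows.\qed
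\end{proof}

\end{document}
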